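\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\clip}{\operatorname{clip}}

\title{A Tight Layer Hierarchy for Black-Box Quantum Estimation\\ of Repeatedly Nested Expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm of Sun, Wang and Blanchet estimates a repeatedly nested expectation with horizon $D$ at cost $\tilde O(\eps^{-1})$ by running $D+1$ quantum mean estimators inside one another. We determine the cost of using fewer layers. Consider bounded Lipschitz problems with constant $D$, and programs that use additive-error mean estimation as a black box, nested at most $k\le D+1$ deep. The optimal number of simulator calls is
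$\tilde\Theta(\eps^{-2+k/(D+1)})$.
Thus, in this model, every layer is needed for a quadratic speedup. The lower bound holds already for optimal stopping. It allows adaptivity, free table look-ups and chosen random seeds, and it holds even if each subroutine is charged only its expected running time. We obtain the same exponent for the stronger, variance-sensitive mean estimator, for programs that treat simulated histories as opaque and pass only polylogarithmically many of them to each call.
\end{abstract}

\section{Introduction}
The value of a finite-horizon optimal stopping problem is computed by backward induction. If stopping at time $d$ pays $f_d(y_0,\dots,y_d)$, then the value is $\E U_0$, where
\[
U_D=f_D,\qquad U_d=\max\{f_d,\ \E[U_{d+1}\mid y_0,\dots,y_d]\}.
\]
This formula alternates $D+1$ expectations with $D$ nonlinear maps. It is the basic example of a \emph{repeatedly nested expectation} (RNE).

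For constant $D$, classical multilevel Monte Carlo (MLMC) estimates an RNE to error $\eps$ at cost close to $\eps^{-2}$ \cite{SW}. Sun, Wang and Blanchet \cite{SWB} reduce the cost to $\tilde O(\eps^{-1})$ using Quantum-Accelerated Monte Carlo (QAMC). The usual way to use QAMC is to apply it to a classical estimator. Their algorithm instead applies it to a subroutine that itself calls QAMC, and so on for $D+1$ layers. Every inner layer must run coherently inside the layers around it.

The exponent of $\eps$ in \cite{SWB} is optimal, but this leaves open whether the layers are needed. A better classical estimator might give the same speedup under a single application of QAMC, or two layers might suffice for every horizon.

We show that neither happens when QAMC is used as a black box, in either of two models defined below. With $k\le D+1$ layers, the optimal cost is
\[
\tilde\Theta\left(\eps^{-2+k/(D+1)}\right).
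\]
Each layer contributes an equal share of the quadratic speedup.

The exponent has a simple interpretation. In our hard instance, each of the $D+1$ expectations shrinks a signal by a factor $r\approx\eps^{-1/(D+1)}$. Undoing one such step costs $r^2$ by sampling and $r$ by QAMC, which suggests the total $r^{2(D+1)-k}$. The difficulty is that a QAMC call need not correspond to one step. It can average any computation over any part of the scenario tree. We handle such calls by giving their answers gamma-distributed noise. By memorylessness, a limited part of the mean being estimated can then be replaced with explicit samples, almost without changing the law of the answer. This allows an induction on the height of the tree.

\subsection{Related Works}
QAMC goes back to amplitude estimation \cite{BHMT}; variance-sensitive versions are due to Montanaro \cite{Mon} and Kothari and O'Donnell \cite{KO}. An et al.\ \cite{An} apply it to the levels of a classical MLMC estimator \cite{Giles}, which uses one layer. Blanchet, Hamoudi, Szegedy and Wang \cite{BHSW} report that this approach costs $\tilde O(\eps^{-3/2})$ for a single nesting, and introduce a two-layer ``quantum-inside-quantum'' algorithm of cost $\tilde O(\eps^{-1})$. That paper and its extension \cite{SWB} are the closest to ours. Raat et al.\ \cite{Raat} carry the nested construction over to stochastic games. The optimality statements in \cite{BHSW,SWB} come from the $\Omega(\eps^{-1})$ bound for a single mean \cite{NW}. We know of no earlier lower bound in terms of the number of layers.

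Work on low-depth and hybrid quantum algorithms \cite{GT,AGK} limits the length of a coherent computation. We put no limit on that length. Classical lower bounds for one nesting, such as those of Nguyen \cite{Ng}, concern slowly growing factors beyond $\eps^{-2}$.

Several ingredients of our proofs are standard. Treating a mean estimator as an oracle follows the statistical query model \cite{Kearns}. Moment-matching priors for a function with a kink come from \cite{LNS,CL}. Our instance is a relative of the composed gap-majority functions of query complexity \cite{BDB}, and discarding unlikely queries is in the spirit of the hybrid argument \cite{BBBV}. The upper bound uses the quantum telescoping of \cite{BHSW,SWB} and the familiar device of estimating a Taylor series by products of independent samples.

\subsection{Setup}
We use the notation of \cite{SWB}. For a process $(y_0,\dots,y_D)\sim\pi$, let
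\begin{equation}\label{eq:rne}
\gamma_D(y_{<D})=\E[g_D(y_{\le D})\mid y_{<D}],\qquad
\gamma_d(y_{<d})=\E[g_d(y_{\le d},\gamma_{d+1}(y_{\le d}))\mid y_{<d}].
\end{equation}
The target is $\gamma_0$. A single nesting is the case $D=1$.

\begin{definition}\label{def:bl}
An instance is \emph{bounded Lipschitz} (BL) if $|g_D|\le1$ and, for $d<D$, each $g_d(y_{\le d},\cdot)$ is an $L$-Lipschitz map of $[-1,1]$ into itself. Here $L\ge1$ is a constant. The $g_d$ are known and free to evaluate. The process is accessed through a simulator, at unit cost per call. It maps a history $y_{<d}$ and a seed to a value $y_d$, which has the correct conditional law when the seed is random.
\end{definition}

\begin{theorem}[QAMC \cite{BHMT,Mon,KO}]\label{thm:qamc}
Given a subroutine with real output $X$ and an integer $n\ge1$, one can use $O(n)$ coherent executions of the subroutine and its inverse to produce $\hat X$ such that, with probability at least $2/3$,
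\begin{itemize}
\item[\textup{(R)}] $|\hat X-\E X|\le 1/n$, if $X$ has range in $[0,1]$;
\item[\textup{(V)}] $|\hat X-\E X|\le \sqrt{\operatorname{Var}X}/n$, if $X$ has finite variance.
\end{itemize}
\end{theorem}

\begin{definition}\label{def:program}
A \emph{$0$-layer program} is a randomized algorithm with access to the simulator. A \emph{$k$-layer program} may also make calls $\mathrm{QAMC}(P',n)$, where the $(k-1)$-layer program $P'$ and the integer $n$ are chosen adaptively.

A \emph{rule} specifies a distribution for the answer, for each instance and each call (including the data passed to $P'$). Answers are drawn independently from these distributions. A program \emph{solves the problem under} (R), or \emph{under} (V), if for every instance and every rule satisfying that guarantee, its output is within $\eps$ of $\gamma_0$ with probability at least $2/3$. Under (R), subroutines must have outputs in $[0,1]$.
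\end{definition}

Suppose that $P$ makes $Q$ simulator calls of its own and QAMC calls $(P_i,n_i)$. Its \emph{mean cost}, for a given instance and rule, is
\begin{equation}\label{eq:cost}
\cost(P)=\E\Big[Q+\sum_i n_i\max\{1,\cost(P_i)\}\Big].
\end{equation}
Its \emph{worst-case cost} is defined by the same recursion, with a supremum over all coin flips, simulator outputs and answers in place of the expectation.

\begin{definition}\label{def:generic}
A program is \emph{generic} if it handles histories only through opaque pointers. It may extend a history by one step with fresh randomness, pass to a prefix, and evaluate the $g_d$. It has \emph{width} $\ell\ge1$ if every QAMC call, at every layer, passes at most $\ell$ pointers to its subroutine. The amount of numerical data passed is unrestricted.
\end{definition}

Algorithm 6 of \cite{SWB} is generic, has width one and $D+1$ layers, and uses only (V).

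\subsection{Main Results and Organization}
Throughout, $D$ is a constant and $0\le k\le D+1$. In Section~\ref{sec:upper} we interpolate between the classical and quantum rates.

\begin{theorem}\label{thm:upper}
There is a generic $k$-layer program of width one that solves the BL problem under \textup{(R)}, and hence under \textup{(V)}, with worst-case cost $\tilde O(\eps^{-2+k/(D+1)})$.
\end{theorem}

Our main result, proved in Section~\ref{sec:lower}, is the matching lower bound for arbitrary programs under (R).

\begin{theorem}\label{thm:lower}
Every $k$-layer program that solves the BL problem under \textup{(R)} has, for some instance and rule, mean cost
\[
\Omega\left(\eps^{-2+k/(D+1)}\log^{-6(D+1)}(1/\eps)\right).
\]
This holds even if the program need only be correct on optimal stopping problems with terminal payoff $\pm1$ and deterministic rewards for stopping early.
\end{theorem}

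For the stronger guarantee (V), we prove the same exponent for a narrower class of programs.

\begin{theorem}\label{thm:variance}
Every generic $k$-layer program of width $\log^{O(1)}(1/\eps)$ that solves the BL problem under \textup{(V)} has worst-case cost $\tilde\Omega(\eps^{-2+k/(D+1)})$. The same class of stopping problems suffices.
\end{theorem}

These theorems have the following consequences within their models.
\begin{itemize}
\item The $D+1$ layers of \cite{SWB} are all necessary. Removing one multiplies the cost by $\eps^{-1/(D+1)}$, up to logarithms.
\item Applying QAMC only to classical estimators costs $\tilde\Theta(\eps^{-2+1/(D+1)})$ at best. For $D=1$, no choice of multilevel decomposition improves on the exponent $3/2$ discussed in \cite{BHSW}.
\item The obstruction is separate from the variable-time issue of \cite{SWB}, since \eqref{eq:cost} charges only expected running times.
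\item Theorem~\ref{thm:lower} is proved for a single rule, which is exactly unbiased and has variance $1/(4n^2)$. It therefore also covers programs that rely on these two properties.
\end{itemize}

\subsection{Oracle Model and Scope}
The program in Theorem~\ref{thm:upper} has a fixed schedule of calls. Substituting Theorem~\ref{thm:qamc} for them gives a quantum algorithm with the stated number of simulator calls. We do not count gates or evaluations of the $g_d$.

The lower bounds concern programs that use QAMC through its error guarantee. They do not cover algorithms that exploit the circuit inside it or use other quantum primitives. In Theorem~\ref{thm:lower}, programs may inspect states, reuse seeds and pass arbitrarily large tables to their subroutines. We do not know whether Theorem~\ref{thm:variance} extends to such programs.

\subsection{Notations}
Put $H=D+1$. Constants may depend on $D$ and $L$, and a tilde hides powers of $\log(1/\eps)$. A quantity is \emph{negligible} if it is $O(\eps^a)$ for every fixed $a$, uniformly over the instances, histories and rules concerned. \emph{Distance} between probability laws means total variation distance. We write $\clip_a$ for projection onto $[-a,a]$, and $\Gamma_J$ for a sum of $J$ independent exponential variables of mean one.

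\section{Algorithms with Few Layers}\label{sec:upper}
The natural plan is to estimate the coarse MLMC levels by QAMC, with $k-1$ layers inside, and the fine levels by sampling, with $k$ layers inside. These two families of inner estimators have different biases, so their differences do not telescope. We instead telescope over smoothed versions of the problem, and estimate each term with negligible bias.

\subsection{Refinable Estimators}
Put $\Lambda=\lceil\log^2(1/\eps)\rceil$. The median of $\Lambda$ QAMC calls fails with negligible probability and needs no extra layer. All accuracy parameters in this section lie between fixed powers of $\eps$ and $1/\eps$.

\begin{definition}
An \emph{$(\eta,C)$-scheme with $k$ layers} for a number $z$, where $C\ge1$, consists of:
\begin{enumerate}
\item a classical procedure of cost $\tilde O(C)$ that draws a \emph{scenario} $\omega$;
\item a number $W(\omega)=O(1)$, independent of the rule, such that $|\E W-z|$ and $\PP(|W-z|>\eta)$ are negligible;
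\item for each $t\ge1$, a $k$-layer program of worst-case cost $\tilde O(tC)$ that, given $\omega$, returns $W_t$ with $|W_t-W(\omega)|\le\eta/t$ except with negligible probability.
\end{enumerate}
\end{definition}

Schemes can be added and subtracted, which adds their accuracies and costs. The next two lemmas pass a scheme through an expectation and through a smoothed nonlinearity.

\begin{lemma}\label{lem:average}
Suppose that each $z(y_{\le d})$ has an $(\eta',C)$-scheme with $k$ layers, and that $|z(y_{\le d})|\le\eta'=O(1)$. Let $\rho=\eta'/\eta\ge1$. Then $\E[z(y_{\le d})\mid y_{<d}]$ has both an $(\eta,\rho C)$-scheme with $k+1$ layers and an $(\eta,\rho^2C)$-scheme with $k$ layers.
\end{lemma}
\begin{proof}
Include the draw of $y_d$ in $\omega$, and clip $W$ and every $W_t$ to $[-2\eta',2\eta']$. This changes $\E W$ negligibly. We may take $t$ to be a power of two. Let $T$ be the least power of two that is at least $4\rho t$. For $u=2,4,\dots,T$ put
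\[
\Delta_u=\clip_{3\eta'/u}(W_u-W_{u/2}),
\]
where both programs are run on the same $\omega$. This clipping acts with negligible probability. Hence, for every $\omega$ and every power of two $u_0\le T$,
\begin{equation}\label{eq:telescope}
\Big|\E\Big[W_{u_0}+\sum_{u_0<u\le T}\Delta_u\Bigm|\omega\Big]-W(\omega)\Big|\le\frac{\eta}{4t}+\text{negligible}.
\end{equation}

For the first scheme, use an empty scenario and the constant $W'=\E W$. To compute it, take $u_0=1$ and estimate each mean in \eqref{eq:telescope}, averaged over $\omega$, by QAMC to error $\eta/(2t(1+\log_2T))$. Term $u$ has range $O(\eta'/u)$. After rescaling it needs $n=\tilde O(\rho t/u)$, and its subroutine costs $\tilde O(uC)$. The total is $\tilde O(t\rho C)$.

For the second scheme, draw a list of $\Lambda\lceil\rho^2\rceil$ independent scenarios, and let $W'$ be the average of $W$ over the list. Hoeffding's inequality gives the required accuracy. To compute $W'$, take $u_0=t$. First average $W_t$ over the whole list, at cost $\tilde O(t\rho^2C)$. Given the list, the errors $W_t-W$ are independent and, except with negligible probability, at most $\eta'/t$ in absolute value. So this average is within $\eta/(4t)$ of its conditional mean, except with negligible probability. Next, for each $u>t$, average $\Delta_u$ over $\tilde O((\rho t/u)^2)$ uniformly chosen entries. By Hoeffding's inequality, this suffices for a total error of $\eta/(4t)$. Term $u$ costs $\tilde O(\rho^2t^2C/u)\le\tilde O(t\rho^2C)$. Averaging \eqref{eq:telescope} over the list completes the proof.
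\end{proof}

Extend each $g_d(y_{\le d},\cdot)$ to $\mathbb R$ by clipping its argument to $[-1,1]$.

\begin{lemma}\label{lem:link}
Let $g:\mathbb R\to[-1,1]$ be $L$-Lipschitz, let $\eta\le1$, and put $G(z)=\E g(z+\eta\xi)$ for a standard Gaussian $\xi$. If $z$ has an $(\eta,C)$-scheme with $k$ layers, then $G(z)$ has an $(O(\eta),C)$-scheme with $k$ layers.
\end{lemma}

The proof estimates the Taylor series of $G$ and appears in Appendix~\ref{app:aux}.

\subsection{Allocating the Layers}
Let $\eta_m=2^{-m}$, and let $g_d^{[m]}$ be $g_d$ smoothed at scale $\eta_m$ as in Lemma~\ref{lem:link}. Define $\gamma_d^{[m]}$ by \eqref{eq:rne} with these functions, leaving $g_D$ unchanged. Since $|g_d^{[m]}-g_d|\le L\eta_m$, backward induction gives $|\gamma_d^{[m]}-\gamma_d|=O(\eta_m)$.

\begin{proposition}\label{prop:upper}
Let $j=D+1-d$ and $0\le k\le j$. On BL instances, $\gamma_d^{[m]}(y_{<d})$ has an $(\eta_m,\eta_m^{-2+k/j})$-scheme with $k$ layers.
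\end{proposition}
\begin{proof}
For $d=D$, apply Lemma~\ref{lem:average} to the exactly computable number $g_D(y_{\le D})$. For $d<D$, put $F_{-1}=0$ and $F_i=g_d^{[i]}(y_{\le d},\gamma_{d+1}^{[i]}(y_{\le d}))$. Then
\[
\gamma_d^{[m]}(y_{<d})=\sum_{i=0}^m\E[F_i-F_{i-1}\mid y_{<d}],\qquad |F_i-F_{i-1}|=O(\eta_i).
\]
By induction and Lemma~\ref{lem:link}, for every $0\le k'\le j-1$ the difference $F_i-F_{i-1}$ has an $(O(\eta_i),\eta_i^{-2+k'/(j-1)})$-scheme with $k'$ layers. Apply Lemma~\ref{lem:average} with target accuracy $\eta_m/(m+1)$. Up to logarithms, the two ways of using $k$ layers cost
\[
\eta_m^{-2}\,\eta_i^{k/(j-1)}\quad(\text{sampling, }k'=k),\qquad
\eta_m^{-1}\,\eta_i^{-(j-k)/(j-1)}\quad(\text{QAMC, }k'=k-1).
\]
If $k=0$, always use the first, and if $k=j$, always use the second. Otherwise use the first exactly when $\eta_i\le\eta_m^{(j-1)/j}$. In each case the cost is at most $\eta_m^{-2+k/j}$. Add the $m+1$ schemes.
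\end{proof}

To obtain Theorem~\ref{thm:upper}, take $d=0$, choose $\eta_m$ to be a small constant multiple of $\eps$, draw a scenario and output $W_1$. Every QAMC subroutine receives one history and draws its own scenario, so the program is generic of width one.

\section{Lower Bounds}\label{sec:lower}
Throughout this section $\eps$ is small, and
\begin{equation}\label{eq:params}
r=\lfloor\eps^{-1/H}\log^{-2}(1/\eps)\rfloor,\qquad p=2\lceil\log r\rceil,\qquad h_j=(r/\log r)^{2j}.
\end{equation}

\subsection{The Hard Stopping Problem}
Let $I\sim\operatorname{Bin}(p,1/2)$, let $\nu$ be the law of $\theta=(2I-p)/p$, and put $\chi(\theta)=(-1)^{I+p/2-1}$. For $b=\pm1$, the measure $\nu_b=(1+b\chi)\nu$ is $\nu$ conditioned on $\chi=b$. The next lemma says that $\theta^+=\max\{\theta,0\}$ detects $b$, whereas $r^2$ coin flips of mean $\theta/r$ do not. It is proved in Appendix~\ref{app:aux}.

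\begin{lemma}\label{lem:moments}
We have $\kappa\coloneqq\E_\nu[\chi(\theta)\theta^+]\ge1/(2p^2)$. Moreover, consider $t\le r^2$ signs that are independent with mean $\theta/r$, given $\theta$.
\begin{enumerate}
\item[\textup{(a)}] For fixed $\theta\in[-1,1]$, their law is within $\sqrt t/r$ of the uniform law.
\item[\textup{(b)}] Their laws under $\theta\sim\nu_1$ and $\theta\sim\nu_{-1}$ are at negligible distance.
\end{enumerate}
\end{lemma}

We define a distribution $\mathcal T_j^b$ on the leaf values of an $N$-ary tree of height $j$. A tree of height zero is one leaf with value $b$. For $j\ge1$, draw a root parameter $\theta\sim\nu_b$, then independent signs $b_1,\dots,b_N$ of mean $\theta/r$, and then independent subtrees with laws $\mathcal T_{j-1}^{b_v}$. Only the leaf values $x$ can be observed.

Set $a_1=0$ and $w_1=1/r$, and let
\[
a_{j+1}=a_j+w_j\E_\nu\theta^+,\qquad w_{j+1}=w_j\kappa/r.
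\]
A tree of height $H$ defines a stopping problem. The steps $y_0,\dots,y_{D-1}$ are uniform child indices, and $y_D$ is the value of a uniform leaf below the node reached. The seed is the child index, so a simulator call reads at most one leaf. Put
\[
g_D=y_D,\qquad g_d(y_{\le d},z)=\max\{a_{D-d},z\}\quad(d<D).
\]
This is a BL instance.

\begin{lemma}\label{lem:decode}
Let $N=r^{2H+1}$ and $x\sim\mathcal T_H^b$. With probability $1-o(1)$, rounding any estimate within $\eps$ of $\gamma_0$ recovers the root parameter, and hence $b$.
\end{lemma}
\begin{proof}
For a node $u$ of height $j\ge1$, let $V(u)$ be its continuation value and put $V^*(u)=a_j+w_j\theta_u$. If $j=1$, a leaf below $u$ has conditional mean $V^*(u)$. If $j\ge2$, the parameter of a child $v$ has conditional law $(1+\chi\theta_u/r)\nu$, so
\begin{equation}\label{eq:ideal}
\E[\max\{a_{j-1},V^*(v)\}\mid\theta_u]=a_{j-1}+w_{j-1}(\E_\nu\theta^++\kappa\theta_u/r)=V^*(u).
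\end{equation}
The children are conditionally independent and the maximum is $1$-Lipschitz. By induction, $\|V(u)-V^*(u)\|_2\le j/\sqrt N=o(\eps)$. At the root, the possible values of $V^*$ have spacing $2\kappa^Dr^{-H}/p$, which is $\Omega(\eps\log(1/\eps))$ by \eqref{eq:params}.
\end{proof}

\subsection{Gamma Noise and Audited Procedures}
Put $J_0=Hr^2+1$ and $M=2\sqrt{J_0}$. We answer every QAMC call by the rule
\begin{equation}\label{eq:rule}
\hat X=\E X+\frac{J_0-\Gamma_{J_0}}{Mn}.
\end{equation}
It is unbiased with variance $1/(4n^2)$, so it satisfies (R). Its useful feature is the following identity.

\begin{lemma}\label{lem:gamma}
Let $0\le t<J$ be integers and $Z\sim\operatorname{Poi}(\lambda)$. Given $Z$, let $Y$ have the law of $\Gamma_{J-\min\{Z,t\}}$. Then $(Z,Y)$ can be coupled with $\Gamma_J$ so that $Y=\Gamma_J-\lambda$ whenever $Z\le t$. In particular, $\Gamma_J$ and $\Gamma_J-\lambda$ are at distance at most $\lambda$.
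\end{lemma}
\begin{proof}
In a Poisson process of rate one, let $Z$ count the points in $[0,\lambda]$ and let $\Gamma_J$ be the $J$-th point. If $Z\le t$, this is the $(J-Z)$-th point after $\lambda$, and the process after $\lambda$ is independent of $Z$. If $Z>t$, draw $Y$ separately. Taking $t=0$ gives the last claim.
\end{proof}

To use this identity, we precede each estimate with explicit runs of its subroutine.

\begin{definition}\label{def:audited}
An \emph{audited procedure} with no layers is a randomized algorithm that queries leaves. One with $k$ layers may also open \emph{blocks}. A block is specified by an audited procedure $A'$ with $k-1$ layers and a rate $m>0$, and has two phases.
\begin{enumerate}
\item Independent copies of $A'$ are run in turn, one for each arrival of a Poisson process of rate $m$ on $[0,1]$. The caller sees their transcripts and may abandon the block after any copy.
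\item If the block is not abandoned, the caller chooses a set $\mathcal E$ of transcripts and an integer \emph{shape} $J\ge1$. It receives the \emph{hint} $m\,\PP_x(A'\in\mathcal E)-\Gamma_J$, with fresh noise.
\end{enumerate}
Here $\PP_x$ refers to a fresh run on the fixed input $x$. A transcript records all coins, queries, answers, arrivals and hints, including those inside copies. The procedure has \emph{size} at most $S$ if it and every procedure nested in it make at most $S$ queries and open at most $S$ blocks of their own, all with rates at most $S$.
\end{definition}

For $h\ge1$, the \emph{guarded} procedure $A^h$ is defined recursively. Just before each query, an independent \emph{alarm} sounds with probability $1/h$. At the first alarm, including one inside a running copy, the whole run stops. Each hint is replaced by
\[
m\,\PP_x\big((A')^h\text{ finishes without an alarm, with transcript in }\mathcal E\big)-\Gamma_J.
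\]

\begin{proposition}\label{prop:hide}
Fix integers $j,k,a\ge0$, and let $N\le r^a$. Let $A$ be an audited procedure with $k$ layers and size at most $r^a$, in which all shapes exceed $jr^2$. Then the laws of the transcript of $A^{h_j}$ under $\mathcal T_j^1$ and $\mathcal T_j^{-1}$ are at negligible distance, uniformly in $A$ and $N$.
\end{proposition}

The induction needs one more lemma, proved in Appendix~\ref{app:coins}. It says that if each child's sign is hidden until a recorded event, called its \emph{bell}, then the transcript depends on the signs' common mean only through children whose bells ring.

\begin{lemma}\label{lem:coins}
Let $b_1,\dots,b_N$ be independent signs of mean $s$, where $|s|\le1/r$ and $N\le r^{O(1)}$. Let $\Pi$ be a transcript in which bells indexed by $[N]$ ring one at a time, and whose law given the signs does not depend on $s$. Suppose that the following hold uniformly over the values of the signs.
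\begin{enumerate}
\item For each $v$, flipping $b_v$ changes negligibly the law of $\Pi$ stopped when bell $v$ first rings.
\item Except with negligible probability, at most $t\le r^2$ distinct bells ring.
\end{enumerate}
Then there is a randomized map, independent of $s$, whose output on $t$ independent signs of mean $s$ is at negligible distance from $\Pi$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
We induct on $j$, for all $k$ and $a$. Since $h_0=1$, no query is ever answered when $j=0$. By induction on the number of layers, neither the hints nor the transcript then depend on the input.

Let $j\ge1$. We construct a simulation $\tilde A$ of $A^{h_j}$, recursively in the number of layers. It has one bell for each child of the root.
\begin{itemize}
\item Before a query below child $v$, toss the alarm coin, of probability $1/h_j$. If the alarm sounds, the current run \emph{dies}. Otherwise ring bell $v$ with probability $1/h_{j-1}$, and make the query whether or not it rang.
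\item Every run, whether or not it has died, ends by tossing a fair coin that labels it \emph{regular} or \emph{extra}.
\item When $A$ opens a block $(A',m)$, open the block $(\tilde A',2m)$. Show $A$ the arrivals and simulated transcripts of the regular copies only, and abandon the block if $A$ does. If a regular copy has died, the current run abandons the block and dies too. The death of an extra copy does not kill its caller.
\item Suppose that $A$ requests a hint with parameters $(\mathcal E,J)$. Call a run of $\tilde A'$ \emph{accepting} if it has not died and its simulated transcript lies in $\mathcal E$. Call it \emph{loud} if a bell rang anywhere in it, including inside its extra copies, and \emph{quiet} otherwise. Let $Z$ count the loud accepting extra copies in the block. Request the hint for the set of quiet accepting regular runs, with shape $J-\min\{Z,r^2\}$, and give it to $A$.
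\end{itemize}

\emph{Step 1: few bells ring.} Fix the input. At any attempted query, at most $k$ copies are in progress, and their labels have not yet been tossed. With conditional probability at least $2^{-k}/h_j$, the alarm sounds and all these labels are regular, so the whole run dies. A bell rings with conditional probability at most $1/h_{j-1}$, and the two events are disjoint. Hence, from any point in the run, another bell rings with probability at most $(1+2^{-k}h_{j-1}/h_j)^{-1}$. The probability of more than $r^2$ rings is therefore at most
\[
\beta=\left(1+2^{-k}r^{-2}\log^2r\right)^{-r^2},
\]
which is negligible.

\emph{Step 2: the simulation is accurate.} Let $e_i$ be the supremum of the distance between the simulated transcript and the guarded transcript, over all inputs and all procedures satisfying our hypotheses with $i\le k$ layers. Clearly $e_0=0$.

Consider an intermediate process $\hat A$. It behaves like $A^{h_j}$, except that in both copies and hints the law of $(A')^{h_j}$ is replaced by the law simulated by $\tilde A'$. In a block of rate $m$, this changes the law of the copies by at most $me_{i-1}$. By Lemma~\ref{lem:gamma}, it changes the law of the hint by at most $me_{i-1}$. Thus $\hat A$ and $A^{h_j}$ are at distance at most $2r^{2a}e_{i-1}$.

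Now compare $\tilde A$ with $\hat A$. The regular and extra copies in a block form independent Poisson processes of rate $m$. Whether the block reaches its hint, and the choice of $(\mathcal E,J)$, depend only on the past and the regular copies. Conditionally on these, $Z\sim\operatorname{Poi}(\lambda_2)$, where
\[
\lambda_1=m\,\PP_x(\tilde A'\text{ is accepting and quiet}),\qquad
\lambda_2=m\,\PP_x(\tilde A'\text{ is accepting and loud}).
\]
The hint in $\hat A$ is $\lambda_1+\lambda_2-\Gamma_J$, and the hint in $\tilde A$ is $\lambda_1-\Gamma_{J-\min\{Z,r^2\}}$. By Lemma~\ref{lem:gamma}, they can be coupled to agree unless $Z>r^2$. That event requires more than $r^2$ rings. Hence
\[
e_i\le2r^{2a}e_{i-1}+\beta,
\]
and $e_k$ is negligible.

\emph{Step 3: each child is hidden until its bell rings.} Fix a child $v$ and all leaves outside its subtree. Obtain $B$ from $\tilde A$ by deleting the coins for bell $v$ and answering outside queries from the fixed values. Regard the alarms, other bells and labels as internal coins of $B$. Then $B$ is an audited procedure on a tree of height $j-1$. It has $k$ layers, size at most $2r^a$, and shapes exceeding $(j-1)r^2$.

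We claim that $B^{h_{j-1}}$ has the law of $\tilde A$ stopped when bell $v$ first rings, with the new guard playing the role of that bell. This follows by induction on the number of layers. Queries and copies correspond directly. The hints agree because every set used in a hint of $\tilde A$ contains only quiet runs, so discarding the runs that ring bell $v$ does not change its probability.

The induction hypothesis for height $j-1$ applies to $B$. Averaging over the other subtrees, given their signs, verifies the first condition of Lemma~\ref{lem:coins} for the full transcript of $\tilde A$.

\emph{Step 4: the root is hidden.} Step 1 verifies the second condition of Lemma~\ref{lem:coins}, with $t=r^2$. Given the root parameter $\theta$, the transcript of $\tilde A$ is therefore, up to negligible error, a fixed randomized function of $r^2$ signs of mean $\theta/r$. By Lemma~\ref{lem:moments}(b), its laws under $\mathcal T_j^{\pm1}$ are at negligible distance. Step 2 transfers this conclusion to $A^{h_j}$.
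\end{proof}

\subsection{The Cost of Auditing}
It remains to compare a program with its guarded, audited version. Each layer loses a factor $O(M)=O(r)$, which produces the exponent in our main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the rule \eqref{eq:rule}, the instances of Lemma~\ref{lem:decode}, and $h=h_H$. Since the rule depends on a subroutine only through its mean, randomized rounding lets us assume that subroutines output bits. Round the final estimate to a guess of $b$. For uniform $b$, this guess is correct with probability at least $2/3-o(1)$.

For a program $P$, define an audited procedure $\mathcal A(P)$ recursively. Replace each call $(P',n)$ by the block $(\mathcal A(P'),Mn)$, and ignore the copies. Request the hint for output $1$ with shape $J_0$, add $J_0$ to it, and divide by $Mn$. Also halt with output $\bot$ just before the procedure's own queries and parameters $n$ would sum to more than $h$. The resulting procedure has size at most $Mh$.

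Fix $x$, and let $e(P)$ be the distance between the outputs of $P$ and $\mathcal A(P)^h$, counting an alarm as output $\bot$. Couple the two runs for as long as they agree. At a query, the coupling fails with probability $1/h$. At a call $(P_i,n_i)$, some copy sounds an alarm with probability at most $Mn_ie(P_i)$. By Lemma~\ref{lem:gamma}, the answers can be coupled to differ with probability at most $Mn_ie(P_i)$. Finally, $P$ exceeds the limit $h$ with probability at most $\cost(P)/h$, by Markov's inequality. Summing along the run of $P$ gives
\[
e(P)\le\frac{2\cost(P)}h+2M\,\E\sum_in_ie(P_i).
\]
By \eqref{eq:cost} and induction on the number of layers,
\[
e(P)\le2(3M)^k\cost(P)/h.
\]

By Proposition~\ref{prop:hide}, $\mathcal A(P)^h$ guesses $b$ with probability at most $1/2+o(1)$. So the average of $e(P)$ over $x$ is at least $1/6-o(1)$. For some $x$, therefore,
\[
\cost(P)=\Omega(h_H/M^k)=\Omega\left(r^{2H-k}\log^{-2H}r\right).
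\]
Substituting \eqref{eq:params} proves the theorem.
\end{proof}

\subsection{Variance-Sensitive Calls}
Under (V), a subroutine can have rare, large outputs that explicit copies would miss, so the preceding argument does not apply. For generic programs of small width, we instead construct a valid rule that can be carried out classically. It determines the parameters of some of the histories passed to a call, and shows that the others can be ignored. Each layer then costs a factor $\tilde O(r)$ to remove. Appendix~\ref{app:variance} gives the full proof of Theorem~\ref{thm:variance}, using the following classical case of Proposition~\ref{prop:hide}.

\begin{corollary}\label{cor:classical}
Fix $j$ and let $N\le r^{O(1)}$. For a classical algorithm making at most $h_j/2$ leaf queries, the laws of the transcript under $\mathcal T_j^{\pm1}$ are at negligible distance.
\end{corollary}
\begin{proof}
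If $j=0$, there are no queries. Otherwise, a transcript with $q\le h_j/2$ queries survives guarding with probability $(1-1/h_j)^q\ge1/2$. This factor depends only on the transcript. So the distance is at most twice that in Proposition~\ref{prop:hide}.
\end{proof}

\appendix
\section{Proof of Auxiliary Lemmas}\label{app:aux}
\begin{proof}[Proof of Lemma~\ref{lem:link}]
For $i\ge1$, Gaussian integration by parts gives
\[
G^{(i)}(z)=\eta^{1-i}\E[g'(z+\eta\xi)\mathrm{He}_{i-1}(\xi)],
\]
where $\mathrm{He}_{i-1}$ is the Hermite polynomial. Hence $|G^{(i)}|\le L\sqrt{(i-1)!}\,\eta^{1-i}$. Define
\[
\Phi(z_0,\dots,z_\Lambda)=\sum_{i=0}^\Lambda\frac{G^{(i)}(z_0)}{i!}\prod_{a=1}^i\clip_{2\eta}(z_a-z_0).
\]
Term $i\ge1$ is bounded by $L\eta2^i/\sqrt{i!}$, and its Lipschitz constant in the maximum norm is at most $L(i+1)2^i/\sqrt{i!}$. Thus $\Phi$ is $O(1)$-Lipschitz and $|\Phi-G(z_0)|=O(\eta)$.

Draw $\Lambda+1$ independent scenarios, and apply $\Phi$ to their values of $W$. The result is bounded, and is within $O(\eta)$ of $G(z)$ except with negligible probability. Condition on the first value $z_0$, with $|z_0-z|\le\eta$. The clipped factors are independent with a common mean $z'-z_0$, where $|z'-z|$ is negligible. So the conditional mean of $\Phi$ is the Taylor polynomial of $G$ about $z_0$, evaluated at $z'$. The remainder is at most $L\eta2^{\Lambda+1}/\sqrt{\Lambda!}$, so the bias is negligible. Finally, applying $\Phi$ to the values $W_t$ computes the new variable to error $O(\eta/t)$.
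\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Since $p$ is even, $2^p\E[(-1)^If(I)]$ is the $p$-th forward difference of $f$ at zero. Hence $\E_\nu[\chi\theta^i]=0$ for $i<p$. The second difference of $(i-p/2)^+$ is the indicator of $i=p/2-1$, so
\[
\kappa=\frac2p\,2^{-p}\binom{p-2}{p/2-1}\ge\frac1{2p(p-1)}.
\]

Relative to the uniform law, the signs $c_1,\dots,c_t$ have density
\[
\prod_i(1+\theta c_i/r)=\sum_{S\subseteq[t]}(\theta/r)^{|S|}\prod_{i\in S}c_i.
\]
The monomials are orthonormal. By Cauchy--Schwarz, the distance in (a) is at most $\frac12((1+r^{-2})^t-1)^{1/2}\le\sqrt t/r$. In (b), the terms of degree less than $p$ cancel, so the squared distance is at most
\[
\sum_{i\ge p}\binom tir^{-2i}\le\frac2{p!}.
\]
This is negligible because $p\ge2\log r$.
\end{proof}

\section{Proof of Lemma~\ref{lem:coins}}\label{app:coins}
Let $\delta$ be the negligible bound in the first condition. Stop $\Pi$ if a $(t+1)$-st distinct bell rings; this changes its law negligibly. Let $R$ be the set of the first $t$ distinct bells, or of all bells that ring if there are fewer. List their signs in order. Pad the list with fresh independent signs of mean $s$ to obtain $c=(c_1,\dots,c_t)$. Write $P_s$ for the law of $(\Pi,c)$, and $\mu_s$ for the law of $t$ independent signs of mean $s$.

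\emph{The list is nearly independent.} Let $|\psi|\le1$. The variable
\[
F_v=\psi(c_{<i})\mathbf 1\{v\text{ is the $i$-th distinct bell}\}
\]
is determined by the signs other than $b_v$ and by the transcript stopped at bell $v$. Therefore
\[
|\E_s[(b_v-s)F_v]|=\tfrac12(1-s^2)\big|\E_s[F_v\mid b_v=1]-\E_s[F_v\mid b_v=-1]\big|\le\delta.
\]
Padding signs contribute zero. Summing over $v$ and optimizing $\psi$ gives $\E_s|\E_s[c_i\mid c_{<i}]-s|\le N\delta$. Coupling one coordinate at a time shows that the law of $c$ is within $tN\delta$ of $\mu_s$.

\emph{The list carries nearly all dependence on $s$.} Put $\mathcal L_s(c)=\prod_i(1+sc_i)$. Differentiating the product law of the signs gives the identity of signed measures
\[
\partial_sP_s=(\partial_s\log\mathcal L_s)P_s+\zeta_s,\qquad
\zeta_s(\cdot)=\sum_{v=1}^N\E_s\Big[\frac{b_v}{1+sb_v}\mathbf 1\{v\notin R,\ (\Pi,c)\in\cdot\}\Big].
\]
Term $v$ is half the difference between the laws of $(\Pi,c)$ given $b_v=1$ and $b_v=-1$, both restricted to $v\notin R$. Those restricted laws can be generated from the other signs, the padding signs and the transcript stopped at bell $v$. Hence $\|\zeta_s\|_1\le N\delta$. Solving the differential equation,
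\begin{equation}\label{eq:ode}
P_s-\mathcal L_sP_0=\int_0^s\frac{\mathcal L_s}{\mathcal L_{s'}}\,\zeta_{s'}\,ds'.
\end{equation}

Let $\mathcal G=\{|\sum_ic_i|\le r\log r\}$. Since $t\le r^2$ and $|s|\le1/r$, Hoeffding's inequality shows that $\mu_s(\mathcal G^c)$ is negligible. By the first part, so is $P_s(\mathcal G^c)$. On $\mathcal G$ we have $|\log\mathcal L_s|\le1+\log r$, so the ratio in \eqref{eq:ode} is at most $e^2r^2$. Thus $P_s$ and $\mathcal L_sP_0$ differ negligibly on $\mathcal G$.

Let $K(\cdot\mid c)$ be the conditional law of $\Pi$ under $P_0$, chosen arbitrarily for lists of probability zero. Let $Q_s$ be the joint law obtained by drawing $c\sim\mu_s$ and applying $K$. Then $Q_s=\mathcal L_sQ_0$, and $Q_0$ is within $tN\delta$ of $P_0$. Consequently, $P_s$ and $Q_s$ differ negligibly on $\mathcal G$, and both give negligible mass to its complement. So $K$ is the required map. \qed

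\section{Proof of Theorem~\ref{thm:variance}}\label{app:variance}
We use the stopping problem of Section~\ref{sec:lower} with fresh children. The instance is specified by the root parameter $\theta$. Extending a node $u$ of height at least two produces a child whose state is a parameter drawn from $(1+\chi\theta_u/r)\nu$. Extending a node of height one produces a sign of mean $\theta_u/r$. By \eqref{eq:ideal}, a node of height $j$ has value exactly $a_j+w_j\theta_u$.

A generic program observes only the terminal signs. A classical generic algorithm making at most $N$ simulator calls can therefore be run on the $N$-ary tree, by always taking the next unused child. Also, Proposition~\ref{prop:upper} with no layers recovers the parameter of a given node of height $j$ using $\tilde O(r^{2j})$ calls, with negligible failure probability.

Let $\ell$ be the width. We construct a rule satisfying (V) with the following property, for some $\Upsilon=\tilde O(r)$. For $i\le k$, every generic $i$-layer program of width $\ell$ and worst-case cost $C\le r^{2H}$ has the same output law as a classical generic algorithm making at most $\Upsilon^i\max\{1,C\}$ simulator calls. This must hold for all histories passed to the program. On other instances and on more expensive calls, use any valid rule.

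We induct on $i$, the case $i=0$ being immediate. Consider a call $(P',n)$. By induction, $P'$ is equivalent to a classical generic algorithm $A$ making at most $q\ge1$ simulator calls, where $n,q\le r^{O(1)}$. Let $U$ consist of the non-leaf nodes among the histories passed to $P'$ and their prefixes, including the root. Then $|U|\le\ell H$. For $u\in U$ of height $j$, put
\[
t_u=12n^2\lfloor2q/h_{j-1}\rfloor,\qquad \Xi=(10\ell H)^2.
\]
Call $u$ \emph{near} if $t_u>r^2/\Xi$, and \emph{far} otherwise.

The rule first recovers the parameters of the near nodes by classical sampling. It sets the parameters of the far nodes to zero, and keeps the observed values of any leaves passed to $P'$. It then runs $A$ independently $12n^2$ times in an internal model with these parameters, and returns the average. The internal runs use no simulator calls.

\emph{Cost.} If $u$ is near, then $q\ge h_{j-1}/2$ and $24n^2q>r^2h_{j-1}/\Xi$. Multiplying these inequalities gives
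\[
rh_{j-1}<\sqrt{48\Xi}\,nq.
\]
Recovering $\theta_u$ thus takes $\tilde O(r^2h_{j-1})=\tilde O(\ell rnq)$ calls. The whole answer costs $\tilde O(\ell^2rnq)\le\Upsilon nq$, as the induction requires.

\emph{Validity.} If all internal parameters were correct, the average would violate (V) with probability at most $1/12$, by Chebyshev's inequality. We change the far parameters to zero one at a time.

Fix a far node $u$ of height $j$, and fix all other parameters in $U$. The $12n^2$ runs depend on $\theta_u$ only through the children of $u$ that they create. Each such child is accessible to only one run. Ring its bell just before the number of leaves sampled in its subtree first exceeds $h_{j-1}/2$. Each run rings at most $\lfloor2q/h_{j-1}\rfloor$ bells, so at most $t_u$ ring in total. Corollary~\ref{cor:classical} verifies the first condition of Lemma~\ref{lem:coins}. By that lemma and Lemma~\ref{lem:moments}(a), setting $\theta_u$ to zero changes the joint law of the runs by at most
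\[
\sqrt{t_u}/r+\text{negligible}\le\frac1{10\ell H}+\text{negligible}.
\]
Summing over far nodes and allowing for recovery errors, the rule fails with probability at most $1/12+1/10+o(1)<1/3$. This completes the induction.

Now let a $k$-layer program of worst-case cost $C$ solve the problem. We may assume $C\le r^{2H}$. Under our rule it is equivalent to a classical algorithm making at most $\Upsilon^k\max\{1,C\}$ calls. Rounding its output recovers $\chi(\theta)$ with probability at least $2/3$. Corollary~\ref{cor:classical} forces $\Upsilon^k\max\{1,C\}>h_H/2$, and hence
\[
C=\tilde\Omega(r^{2H-k})=\tilde\Omega\left(\eps^{-2+k/(D+1)}\right).
\]
This proves the theorem. \qed

\end{document}
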